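# The Exact Consistency Boundary of Double Cross Validation for the Number of Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double cross validation (DCV), due to Zeng, Xia and Zhang (2019), selects the number of factors without a penalty. We determine when it succeeds for cross-sectionally correlated errors and a dimension $p$ proportional to the sample size $n$. Two explicit inequalities suffice. One bounds a weighted average of the error correlations, and the other asks only that the weakest factor exceed a constant. The result covers both leave-one-out and a fixed number of folds, and allows $o(n)$ factors. For a fixed number of factors we prove a converse, which gives the exact boundary between selecting correctly with probability tending to one and to zero. We assume that the errors create no outlying eigenvalue, and show that the original consistency theorem is false without some such condition.

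## 1. Introduction

A factor model attributes the co-movement of many economic series to a few latent variables. Their number has to be chosen from the data. This is hardest when some factors are weak and the errors are correlated, since each can then be mistaken for the other.

One group of methods examines the sample eigenvalues (Onatski, 2010; Ahn and Horenstein, 2013). A second uses information criteria (Bai and Ng, 2002). Bai, Choi and Fujikoshi (2018) found the signal strength that AIC needs under white noise. Hu et al. (2020) gave criteria for $o(n^{1/3})$ spikes with Gaussian data and $o(n^{1/4})$ spikes under four moments. A third group uses cross validation, holding out blocks (Owen and Perry, 2009; Perry, 2009) or random entries (Jin, Miao and Su, 2021). The DCV of Zeng, Xia and Zhang (2019), hereafter ZXZ, holds out observations and then variables. Wei and Chen (2020) proved consistency of a version with $K$ folds in both directions. To our knowledge, only sufficient conditions have been given for these two-stage methods.

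The theorem of ZXZ assumes a fixed number of factors of strength $p$, a fixed search range, and folds of size $o(n^{1/3})$. For independent error vectors with covariance $\Sigma$ and general $p/n$, it also requires $2\,\mathrm{diag}(\Sigma)-\Sigma$ to be positive definite. For this error model, with no outlying noise eigenvalue, we improve each requirement.

- Factor strength of order $p$ is reduced to an explicit constant.
- The folds may have any sizes $o(n)$, or their number may be fixed.
- The number of factors and the search range may be any $o(n)$.
- The matrix inequality is replaced by a weaker scalar inequality, which is sharp.

The main difficulty arises with small folds. The validation errors are then strongly dependent, and the eigenvalues of the components being validated are not separated. We handle this with two deterministic inequalities that compare held-out and in-sample variances (Lemma 5).

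Much of the random matrix background is known. Outlier locations are due to Bai and Yao (2012), and the resolvent method follows Benaych-Georges and Nadakuditi (2012); see Huang (2018) for growing rank. The out-of-sample variance of a principal component was computed by Ledoit and Péché (2011) and estimated by sample splitting by Lam (2016). Ding, Li and Yang (2024) and Lin and Pan (2024) treat individual eigenvectors, and the former also differentiate in the population covariance, as we do. We derive the versions needed here, with four moments and arbitrary factor strengths.

Sections 2 and 3 set out the model and the criterion. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. The factor model and its notation

We observe the $n\times p$ matrix
$$X=FL^\top+E,\qquad E=Y\Sigma^{1/2},$$
whose rows are $x_i=Lf_i+e_i$ with $e_i=\Sigma^{1/2}y_i$. The $p\times d_0$ loading matrix $L$ is deterministic and has rank $d_0$. Put $D=\mathrm{diag}(\Sigma)$ and $\Sigma_x=LL^\top+\Sigma$, and let $V$ project onto the columns of $L$.

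We write $\|\cdot\|$ for the operator norm, $\lambda_j(\cdot)$ for the $j$th largest eigenvalue, and $\iota_s$ for the $s$th coordinate vector. A scalar added to a matrix means that multiple of the identity. "Whp" means with probability tending to one.

## 3. The double cross validation criterion

Partition the rows into deterministic folds $M_1,\dots,M_K$ of sizes $n_k$. A subscript $k$ on $X$, $F$ or $E$ keeps the rows in $M_k$, and a subscript $-k$ deletes them.

Let $\psi_1^k,\psi_2^k,\dots$ be the ordered orthonormal eigenvectors of $X_{-k}^\top X_{-k}$, with ties resolved using $X_{-k}$ only. Let $P_d^k$ project onto the first $d$ of them, and call $w_s^{k,d}=(P_d^k)_{ss}$ the leverages.

DCV predicts each entry of a held-out row by regressing the other entries on these $d$ eigenvectors. The leave-one-out formula for least squares gives
$$DCV(d)=\frac1{np}\sum_{k=1}^K\sum_{i\in M_k}\sum_{s=1}^p\frac{[(I-P_d^k)x_i]_s^2}{(1-w_s^{k,d})^2},$$
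which we set to $\infty$ if a leverage equals one. The estimator $\hat d$ minimizes $DCV(d)$ over $0\le d\le d_{\max}$.

## 4. Consistency and its boundary

**Assumption 1.** The entries of $Y$ are i.i.d. from a fixed law with mean 0, variance 1 and finite fourth moment, and are independent of $F$. The matrix $\Sigma$ is positive definite, $\bar\sigma=\limsup\|\Sigma\|$ is finite, and the spectral distribution of $\Sigma$ converges to a law $H$ not concentrated at 0. The ratio $p/n$ has a limit in $(0,\infty)$.

**Assumption 2.** We have $d_0\le d_{\max}=o(n)$. For some $\tau\in[0,1/2]$,
$$\|F^\top F/n-I\|+\max_k\big(|n_k/n-\tau|+\|F_k^\top F_k/n-\tau I\|\big)=o_p(1).$$
Moreover, either (a) $\sum_k\|F_k\|^2=O_p(n)$, or (b) the entries of $F$ are independent with mean 0, variance 1 and uniformly bounded fourth moments.

The case $\tau=0$ includes leave-one-out, and $\tau=1/K$ corresponds to a fixed number of equal folds. Condition (a) is automatic if $d_0$ or $K$ is bounded, so the factors may then be deterministic or serially dependent. Write $m=(1-\tau)n$ and $\gamma=\lim p/m$.

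**Assumption 3.** $\gamma\int t^2(\bar\sigma-t)^{-2}\,dH(t)>1$, where the value $\infty$ is allowed.

This is the usual condition for a regular noise edge without outliers (El Karoui, 2007; Bao, Pan and Zhou, 2015). It holds for every $\gamma$ if $H$ has an atom at $\bar\sigma$, or if $\Sigma$ is Toeplitz with a Lipschitz spectral density.

**Assumption 4.** $\max_s\|V\Sigma^l\iota_s\|\to0$ for each fixed $l\ge0$. If $\lambda_{d_0}(L^\top L)\to\infty$, only $l=0$ is required.

This holds whenever $\max_sV_{ss}\to0$ and $\Sigma$ has bounded absolute row sums.

For $\alpha>\bar\sigma$ define
$$\Psi(\alpha)=\alpha+\gamma\int\frac{\alpha t}{\alpha-t}\,dH(t).$$
By Assumption 3, $\Psi'$ has a unique zero $\alpha_*>\bar\sigma$. Put $\lambda_*=\Psi(\alpha_*)$. For $\alpha\ge\alpha_*$ let
$$\delta(\alpha)=\frac{\alpha^2}{\Psi(\alpha)},\qquad \rho(\alpha)=\frac{\alpha\Psi'(\alpha)}{\Psi(\alpha)},\qquad \Omega(\alpha)=\frac{\delta(\alpha)}m\,\Sigma(\alpha-\Sigma)^{-2}.$$
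Since $\Psi(\alpha)/\alpha$ decreases, $\delta$ increases strictly to infinity. Direct calculation gives
$$\operatorname{Tr}\Omega\to1-\rho,\qquad \operatorname{Tr}(\Sigma\Omega)\to\delta\,(1-\Psi').\tag{1}$$
Finally, set $\alpha_0=\infty$ and
$$\alpha_j=\max\{\lambda_j(\Sigma_x),\alpha_*\},\qquad \kappa_n=\operatorname{Tr}\{(2D-\Sigma)\,\Omega(\alpha_*)\}.$$

**Theorem 1.** *Under Assumptions 1–4, $\mathrm{Prob}(\hat d=d_0)\to1$ provided that*
$$\liminf\kappa_n>0\qquad\text{and}\qquad\liminf\Big\{\delta(\alpha_{d_0})-2\max_s\Sigma_{ss}\Big\}>0.\tag{2}$$

For the converse, let $v_j$ be the ordered eigenvectors of $\Sigma_x$, and define
$$\Delta_j=\delta(\alpha_j)-2\rho(\alpha_j)\,v_j^\top Dv_j-2\operatorname{Tr}\{D\Omega(\alpha_j)\},\qquad \Delta_{\min}=\min\Big\{\kappa_n,\ \min_{0\le d<d_0}\sum_{j=d+1}^{d_0}\Delta_j\Big\}.$$

**Theorem 2.** *Let Assumptions 1–4 hold, with $d_0$ fixed and $d_{\max}>d_0$.*

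*(a) If $\limsup\kappa_n<0$, or if $\limsup\{\delta(\alpha_{d_0})-2\min_s\Sigma_{ss}\}<0$, then $\mathrm{Prob}(\hat d=d_0)\to0$.*

*(b) Suppose each $\alpha_j$ has a limit in $[\alpha_*,\infty]$, and the limits lying in $(\alpha_*,\infty)$ are distinct. Then $\mathrm{Prob}(\hat d=d_0)$ tends to 1 if $\liminf\Delta_{\min}>0$, and to 0 if $\limsup\Delta_{\min}<0$.*

Thus (2) is the exact boundary if the error variances are equal, or if all factor strengths diverge. Part (b) gives the boundary for weak factors with unequal variances.

**Remark 1.** The condition $2D-\Sigma\succ0$ of ZXZ implies $\liminf\kappa_n>0$ whenever $H(\{0\})=0$. Indeed, $\Omega(\alpha_*)\succeq c\Sigma/p$ for some $c>0$, so
$$\kappa_n\ge (c\epsilon/p)\big[\operatorname{Tr}\Sigma-2\|D\|\,\#\{j:\lambda_j(\Sigma)<\epsilon\}\big],$$
and this is bounded away from zero for small $\epsilon$. Their strong factors satisfy the second condition in (2) trivially.

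**Remark 2.** A data-driven correction removes the condition on $\kappa_n$. Let $\hat\lambda=\lambda_{d_{\max}+1}(X_{-1}^\top X_{-1})/(n-n_1)$. Under Assumptions 1–4, the minimizer of $DCV(d)+d\hat\lambda/p$ is consistent whenever $\liminf\{\delta(\alpha_{d_0})-2\|D\|\}>\lambda_*$. This is proved together with Theorem 1.

## 5. Three examples

**White noise.** Let $\Sigma=\sigma^2I$ and $\lambda_{d_0}(L^\top L)/\sigma^2\to\theta$. Then $\kappa_n\to\sigma^2$, and $\delta(\alpha_{d_0})\to\sigma^2\theta(1+\theta)/(\theta+\gamma)$ for $\theta\ge\sqrt\gamma$. The boundary for consistency is therefore
$$\theta=\frac{1+\sqrt{1+8\gamma}}2 .$$
It lies above the level $\sqrt\gamma$ at which a sample eigenvalue separates from the noise. DCV misses factors whose strength is between the two.

**Autoregressive errors.** Let $\Sigma_{st}=r^{|s-t|}$ with $0<|r|<1$. Put $b=(1+r^2)/(1-r^2)$ and $x=1/\alpha_*$. Integration against the spectral density gives $\Psi(1/t)=1/t+\gamma(1-2bt+t^2)^{-1/2}$. Hence
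$$\gamma=\frac{(1-2bx+x^2)^{3/2}}{x^2(b-x)},\qquad \lim\kappa_n=2-\frac{b-x}{1-bx}.$$
As $\gamma$ goes from 0 to $\infty$, the last fraction decreases from $(1+|r|)/(1-|r|)$ to $b$. So $\lim\kappa_n$ is always positive for $|r|\le1/3$, which is the range allowed by ZXZ, and always negative for $|r|\ge1/\sqrt3$. In between, it is positive exactly when
$$\gamma>\frac{|r|\,(9r^2-1)^{3/2}}{(1-3r^2)^2\,(1-r^2)^{1/2}}.$$
The bound is about 0.47 at $r=0.4$ and 12.9 at $r=0.5$.

**One correlated pair.** Take $d_0=1$, $f_i=1$, $L=(0,0,1,\dots,1)^\top$ and Gaussian errors with
$$\Sigma=I+0.9\,(\iota_1\iota_2^\top+\iota_2\iota_1^\top).$$
Let all folds have size of order $n^{1/4}$, and let $d_{\max}\ge2$.

**Theorem 3.** *In this model, $\mathrm{Prob}(\hat d=d_0)\to0$ if $p/n\to\gamma$ and $\gamma>0$ is sufficiently small.*

Only Assumption 3 fails here, so it cannot be dropped from Theorem 1. The model satisfies Assumptions 1–4 and 5.b of ZXZ, with items 6 and 7 of their Assumption 3 read in mean square as usual. It also satisfies their Assumption 5.a whp. Their theorem therefore needs an additional hypothesis. The proof of their Lemma 7 takes all leverages to vanish, whereas here two of them are close to $1/2$.

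## 6. Concluding remarks

DCV retains a component when its variance on new data exceeds twice the error variance of the variables on which it loads. Theorems 1 and 2 evaluate both sides of this comparison. They do not cover equality on the boundary, or $p/n$ tending to 0 or $\infty$. Nor do they cover errors that are dependent across observations, which Assumption 5.a of ZXZ permits. The converse is proved only for fixed $d_0$.

## Appendix: Proofs

Put
$$Z_k=E_{-k}/\sqrt m,\qquad \Theta_k=F_{-k}L^\top/\sqrt m,\qquad S_k=X_{-k}^\top X_{-k}/m,\qquad \lambda_j^k=\lambda_j(S_k).$$
When $\tau=0$ we also allow $k=0$, with $M_0=\emptyset$, which gives the full sample. All $o_p$, $O_p$ and whp statements are uniform in $k$, and we often drop this index. Constants $c,C>0$ may change between lines. Assumption 2 gives
$$\Theta^\top\Theta=L\{I+o_p(1)\}L^\top.\tag{3}$$
Define
$$\hat\delta_j=\frac1n\sum_{k=1}^K\|X_k\psi_j^k\|^2,\qquad \hat\omega_j=\sum_{k=1}^K\frac{n_k}n\,\psi_j^{k\top}D\psi_j^k .$$

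By Weyl's inequality, $\alpha_j=\alpha_*$ for $j>d_0$ and large $n$. A *gap* is a pair $(q,\alpha)$, with $q=q_n\le d_0$ and $\alpha$ a finite constant, such that
$$\limsup\alpha_{q+1}<\alpha<\liminf\alpha_q .$$

Suppose $d_0$ is fixed and each $\alpha_j$ has a limit $a_j$. A *block* with value $a<\infty$ is a fixed range $q<j\le d$, with $d\le d_{\max}$, on which $a_j=a$. We require $a_q>a$ and, unless $a=\alpha_*$, also $a_{d+1}<a$.

We prove the theorems first and the lemmas they use afterwards.

### A.1. Proofs of the theorems

**Proof of Theorem 1.** Suppose $(d_0,\alpha)$ is a gap. Lemmas 7, 6(b) and 3(b), together with (1), give
$$p\{DCV(d)-DCV(d_0)\}\ge(d-d_0)\{\kappa_n-o_p(1)\},\qquad d_0<d\le d_{\max}.\tag{4}$$
Lemmas 7 and 6(a), together with $\hat\omega_j\le\|D\|$, give
$$p\{DCV(d)-DCV(d_0)\}\ge(d_0-d)\{\delta(\alpha)-2\|D\|-o_p(1)\},\qquad d<d_0.\tag{5}$$
Both bounds are uniform in $d$.

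It suffices to work along subsequences on which $\|D\|$ and $\alpha_{d_0}$ have limits. By (1), $\kappa_n\le2\|D\|-\delta(\alpha_*)+o(1)$. Condition (2) therefore lets us choose $\alpha$ with
$$\delta(\alpha_*)<2\lim\|D\|<\delta(\alpha)<\lim\delta(\alpha_{d_0}).$$
Then $(d_0,\alpha)$ is a gap, and the right sides of (4) and (5) are all positive whp. This proves the theorem.

For Remark 2, Lemma 2 gives $\hat\lambda=\lambda_*+o_p(1)$. We have $\delta(\alpha_*)<\lambda_*$ and $\kappa_n\ge-\delta(\alpha_*)+o(1)$. Choose $\alpha$ with $\lambda_*+2\lim\|D\|<\delta(\alpha)<\lim\delta(\alpha_{d_0})$, and add $(d-d_0)\hat\lambda$ to (4) and (5). ∎

**Proof of Theorem 2.** Pass to a subsequence on which every $\alpha_j$ has a limit $a_j$. For any block, Lemmas 7, 6(c) and 3(b,c) give
$$p\{DCV(q)-DCV(d)\}=\sum_{q<j\le d}\Delta_j+o_p(1).\tag{6}$$
If $a_j=\alpha_*$, then $\Delta_j=-\kappa_n+o(1)$.

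(a) Taking differences in (6) gives $p\{DCV(d_0+1)-DCV(d_0)\}=\kappa_n+o_p(1)$, which settles the first case. In the second case $a_{d_0}$ is finite. On the block ending at $d_0$, (1) gives $\Delta_j\le\delta(a_{d_0})-2\min_s\Sigma_{ss}+o(1)$. So $DCV(q)<DCV(d_0)$ whp.

(b) Let $q$ be the last index with $a_q=\infty$. Blocks with value above $\alpha_*$ are now single indices, so (6) gives
$$p\{DCV(d)-DCV(d_0)\}=\sum_{d<j\le d_0}\Delta_j+o_p(1),\qquad q\le d<d_0 .$$
For $d<q$ the sum tends to infinity. So does the left side, by Lemmas 7 and 6(a) applied to the gaps $(q,\alpha)$ with $\alpha$ arbitrarily large.

If $\limsup\Delta_{\min}<0$, these expansions and the one in (a) show that some $d\ne d_0$ beats $d_0$ whp. If $\liminf\Delta_{\min}>0$, they exclude all $d<d_0$. In that case also $a_{d_0}>\alpha_*$, since otherwise $\Delta_{d_0}=-\kappa_n+o(1)$. Hence (4) applies and excludes all $d>d_0$. ∎

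**Proof of Theorem 3.** All bounds below hold whp, uniformly in $k$, with absolute constants. Let $u$ be the normalized vector of ones. Gaussian tail bounds for singular values and for norms give $\|Z^\top Z-\Sigma\|+\|Z^\top u\|=O(\sqrt\gamma)$. With $\tilde L=(1-n_k/n)^{1/2}L+Z^\top u$,
$$S=\tilde L\tilde L^\top+Z^\top(I-uu^\top)Z .$$

By the Davis–Kahan theorem, the angle between $\psi_1$ and the line through $\tilde L$ is $O(1/p)$. Therefore $\|P_1-V\|=o(1)$, $\|(I-P_1)L\|=O(\sqrt\gamma)$, and
$$(I-P_1)S(I-P_1)=(I-V)\Sigma(I-V)+O(\sqrt\gamma).$$
Put $v=(\iota_1+\iota_2)/\sqrt2$. A second application gives $\|P_2-V-vv^\top\|=O(\sqrt\gamma)$. In particular, the leverages for $d\le2$ are at most $3/4$ when $\gamma$ is small.

For $d=1,2$, consider the sum of squared prediction errors of a held-out row, minus $\|e_i\|^2$. Given $X_{-k}$, this is a quadratic polynomial in $e_i$ whose linear part has bounded norm and whose quadratic part has bounded Frobenius norm. Its variance is thus $O(1)$. Its mean is $\mathcal E(P_d)+O(\gamma)$, where
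$$\mathcal E(P)=-\operatorname{Tr}(P\Sigma)+\sum_s\{(1-P_{ss})^{-2}-1\}\,[(I-P)\Sigma(I-P)]_{ss}.$$
On projections of rank at most two with diagonal at most $3/4$, the function $\mathcal E$ is Lipschitz, uniformly in $p$. Also $\mathcal E(V+vv^\top)-\mathcal E(V)=-1.9+2\cdot3\cdot0.05=-1.6$.

Each fold average has conditional variance $O(n^{-1/4})$. By the triangle inequality in $L^2$,
$$p\{DCV(2)-DCV(1)\}=-1.6+O(\sqrt\gamma)+o_p(1).\qquad∎$$

### A.2. Supporting lemmas

We use four published results. In (R1)–(R3), $Y$ has $m(1+o(1))$ rows and $N=Y\Lambda^{1/2}/\sqrt m$. Here $\Lambda\succ0$ is deterministic, with $\|\Lambda\|\le C$ and $\operatorname{Tr}\Lambda\ge cp$. Fix $\alpha>\limsup\|\Lambda\|$ and put
$$\Psi_\Lambda(\alpha)=\alpha+m^{-1}\operatorname{Tr}\{\alpha\Lambda(\alpha-\Lambda)^{-1}\}.$$

**(R1)** $\|N\|^2\le\Psi_\Lambda(\alpha)+o_p(1)$ (Yin, Bai and Krishnaiah, 1988; Bai and Silverstein, 1998; with the support described by Silverstein and Choi, 1995).

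**(R2)** If $\Lambda=\Sigma$, the spectral distribution of $N^\top N$ converges to a law whose support has right endpoint $\lambda_*$ (Silverstein, 1995; Silverstein and Choi, 1995).

**(R3)** If the entries of $Y$ are bounded and $\liminf\Psi_\Lambda'(\alpha)>0$, then for deterministic unit vectors $b$,
$$b^\top\left[\begin{pmatrix}\Psi_\Lambda(\alpha)I&-N\\-N^\top&I\end{pmatrix}^{-1}-\begin{pmatrix}\alpha^{-1}I&0\\0&(I-\Lambda/\alpha)^{-1}\end{pmatrix}\right]b=o_p(1).$$
This is the anisotropic law outside the spectrum (Knowles and Yin, 2017, Section 3). By (R1) it extends to the real argument used here.

**(R4)** A convex 1-Lipschitz function of independent, uniformly bounded variables differs from its median by more than $t$ with probability at most $4e^{-ct^2}$ (Talagrand, 1996).

The bound (R1) is uniform over training sets. If $\tau=0$ they are submatrices of the full sample, and otherwise their number is bounded.

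Let $U$ project onto the columns of $F_{-k}$, and put
$$\mathcal Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\quad \mathcal A=\begin{pmatrix}0&\Theta\\\Theta^\top&0\end{pmatrix},\quad \mathcal X=\mathcal A+\mathcal Z,\quad \Pi=\mathrm{diag}(U,V).$$
Thus $\mathcal A=\Pi\mathcal A\Pi$. For $\alpha>\alpha_*$ put
$$\zeta=\Psi(\alpha)^{1/2},\quad g=\zeta/\alpha,\quad G=(\zeta-g\Sigma)^{-1},\quad \mathcal R=(\zeta-\mathcal Z)^{-1},\quad \mathcal G=\mathrm{diag}(gI,G).$$

Call a matrix *thin* if it has $o(n)$ orthonormal columns. Write $A\simeq B$ if $\|J^\top(A-B)J\|=o_p(1)$ uniformly over any polynomially large family of thin matrices $J$ independent of $Y$. Below, $T$ is a deterministic symmetric matrix of bounded norm.

**Lemma 1.** *(a) Uniformly for $\alpha$ in compact subsets of $(\alpha_*,\infty)$,*
$$\mathcal R\simeq\mathcal G,\tag{7}$$
$$\mathcal R\,\mathrm{diag}(-\operatorname{Tr}(T\Omega)I,\,T)\,\mathcal R\simeq\mathrm{diag}(0,GTG),\tag{8}$$
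$$\delta\Psi'\,\mathcal R\,\mathrm{diag}(I,0)\,\mathcal R\simeq\mathrm{diag}(I,G\Sigma G).\tag{9}$$

*(b) We have $\|J_1^\top E'J_2\|=o_p(\sqrt n)$ uniformly over polynomially many row submatrices $E'$ of $E$ and pairs of thin matrices, if each pair is independent of its $E'$.*

*Proof.* Fix $\epsilon>0$. Truncate the entries of $Y$ at a large constant, then center and rescale them, to obtain $Y'$. By (R1) applied to the difference, $\|Y-Y'\|\le\epsilon\sqrt n$ whp. A unit sphere of dimension $o(n)$ has a $1/4$-net of size $e^{o(n)}$. Hoeffding's inequality for $Y'$ and a union bound now prove (b).

For (a), take a scalar $h$ and a symmetric matrix $A$ in a small fixed neighbourhood of $(g,\zeta I)$. Define
$$\nu=h^{-1}+m^{-1}\operatorname{Tr}\{\Sigma(A-h\Sigma)^{-1}\},\qquad \mathcal N=\mathrm{diag}(\nu I,A)-\mathcal Z .$$
We claim that
$$\mathcal N^{-1}\simeq\mathrm{diag}\big(hI,(A-h\Sigma)^{-1}\big).\tag{10}$$

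Write $\Sigma^{1/2}A^{-1/2}=\Lambda^{1/2}O$ with $O$ orthogonal. Then $\nu=\Psi_\Lambda(1/h)$, and $\Psi'_\Lambda(1/h)$ is close to $\Psi'(\alpha)>0$. Using (R1) slightly to the left of $1/h$ gives $\mathcal N\succeq cI$ whp, with $c$ independent of the law of the entries. Replacing $Y$ by $Y'$ therefore changes $\mathcal N^{-1}$ by $O(\epsilon)$, so we may assume bounded entries.

On the event $\mathcal N\succeq cI$, every unit vector $b$ satisfies
$$b^\top\mathcal N^{-1}b=\max_{\|v\|\le1/c}\,(2b^\top v-v^\top\mathcal Nv).$$
The right side is a convex, $Cn^{-1/2}$-Lipschitz function of $Y$. By (R4), a fixed deviation from its median has exponentially small probability. Since (R3) holds along every deterministic sequence of $b$ and $k$, it identifies these medians uniformly. A union bound over nets proves (10).

At $(h,A)=(g,\zeta I)$ we have $\nu=\zeta+o(1)$, which gives (7). Both sides of (10) have bounded second derivatives near this point whp. We may therefore differentiate (10) by taking difference quotients. Along $A=\zeta I+tT$ the derivative of $\nu$ is $-\operatorname{Tr}(T\Omega)$, which gives (8). In $h$ it is $-\delta+\operatorname{Tr}(\Sigma\Omega)=-\delta\Psi'+o(1)$, which gives (9). Uniformity in $\alpha$ follows from Lipschitz continuity. ∎

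**Lemma 2.** *Let $j=o(n)$ and fix $\alpha>\alpha_*$. Then $\lambda_j^k\ge\lambda_*-o_p(1)$. If $\liminf\alpha_j>\alpha$, then $\lambda_j^k>\Psi(\alpha)$ whp. If $\limsup\alpha_j<\alpha$, then $\lambda_j^k\le\Psi(\alpha)$ whp.*

*Proof.* The first claim follows from (R2) and interlacing. Indeed $\Theta$ has rank $o(n)$, and for $\tau=0$ only $o(n)$ rows are deleted.

The number of eigenvalues of $S$ above $\zeta^2$ equals the number of positive eigenvalues of $\mathcal X-\zeta=\mathcal A-\mathcal R^{-1}$. As $\mathcal R\succ0$ whp, it is also the number of eigenvalues of $\mathcal A\,\Pi\mathcal R\Pi$ above one.

By (7), $\Pi\mathcal R\Pi$ lies between the two matrices $(1\pm o_p(1))\Pi\mathcal G\Pi$. Ostrowski's theorem on congruences shows that replacing $\mathcal R$ by $\mathcal G$ multiplies each of these eigenvalues by $1+o_p(1)$. The squares of the positive eigenvalues of $\mathcal A\mathcal G$ are the nonzero eigenvalues of $(\alpha-\Sigma)^{-1}\Theta^\top\Theta$. By (3), we may replace $\Theta^\top\Theta$ by $LL^\top$ at the same cost.

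Finally, $\lambda_j\{(\alpha-\Sigma)^{-1}LL^\top\}>1$ if and only if $\lambda_j(\Sigma_x)>\alpha$. A fixed margin in the second comparison gives a fixed margin in the first, because $\alpha'-\Sigma\succeq(\alpha'/\alpha)(\alpha-\Sigma)$ for $\alpha'>\alpha$. ∎

In particular, at a gap $(q,\alpha)$, whp exactly $q$ eigenvalues of each $S_k$ exceed $\Psi(\alpha)$, and all its eigenvalues stay a fixed distance from $\Psi(\alpha)$.

**Lemma 3.** *(a) Fix $\alpha>\alpha_*$. Uniformly over unit eigenvectors $\psi$ of $S$ with eigenvalue at least $\Psi(\alpha)$, we have $\psi^\top\Sigma_x\psi\ge\delta(\alpha)-o_p(1)$.*

*(b) Suppose $\alpha_{q+1}\to\alpha_*$. Uniformly over unit vectors $\psi$ in the span of $\psi_{q+1},\dots,\psi_{d_{\max}}$,*
$$\|L^\top\psi\|=o_p(1),\qquad \|Z\psi\|^2=\lambda_*+o_p(1),\qquad \psi^\top T\psi=\operatorname{Tr}\{T\Omega(\alpha_*)\}+o_p(1).$$

*(c) On a block with value $a>\alpha_*$, we have $\psi_j^\top\Sigma_x\psi_j=\delta(a)+o_p(1)$ and*
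$$\sum_{q<j\le d}\psi_j^\top D\psi_j=\sum_{q<j\le d}\big[\rho(a)v_j^\top Dv_j+\operatorname{Tr}\{D\Omega(a)\}\big]+o_p(1).$$

*Proof.* For a unit combination $\psi$ of right singular vectors of $\Theta+Z$, let $u$ be the same combination of left singular vectors. Put $x=(u,\psi)$ and $b=\mathcal Ax=(\Theta\psi,\Theta^\top u)$, so that $b$ is in the range of $\Pi$.

Suppose $(\mathcal X-\zeta)x=o_p(1)$, with $\alpha$ in a compact subset of $(\alpha_*,\infty)$. Then $b=O_p(1)$ and $x=\mathcal Rb+o_p(1)$. Put $\bar\psi=G\Theta^\top u$. Evaluating (8) and (9) at $b$ gives
$$\psi^\top T\psi=\operatorname{Tr}(T\Omega)+\bar\psi^\top T\bar\psi+o_p(1),\qquad \|\Theta\psi\|^2+\bar\psi^\top\Sigma\bar\psi=\delta\Psi'+o_p(1).\tag{11}$$
With $T=\Sigma$, (1) and (3) then give $\psi^\top\Sigma_x\psi=\delta(\alpha)+o_p(1)$. By Lemma 2 this proves the first claim of (c). It also proves (a) for eigenvalues $\lambda$ below any fixed constant. Above a sufficiently large constant, use $\|\Theta\psi\|\ge\sqrt\lambda-\|Z\|$.

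To finish (c), take $\alpha=a$ and $\psi$ in the span of the block. By (7), the vector $y=\mathcal Gb+\Pi(x-\mathcal Gb)$ equals $\mathcal Gb+o_p(1)$. Since $\Pi y=\Pi x$, we have $\mathcal Ay=b=\mathcal G^{-1}y+o_p(1)$. Write $y=(y_1,y_2)$, eliminate $y_1$, and use (3) and $\Theta y_2=O_p(1)$. The result is
$$(a-\Sigma_x)y_2=L\epsilon_1+\epsilon_2,\qquad \|\epsilon_1\|+\|\epsilon_2\|=o_p(1).$$
After projection onto the orthogonal complement of $v_{q+1},\dots,v_d$, both $(a-\Sigma_x)^{-1}$ and $(a-\Sigma_x)^{-1}L$ are bounded, because $LL^\top\preceq\Sigma_x$. Thus $\bar\psi=y_2+o_p(1)$ lies within $o_p(1)$ of the span of these vectors.

The map $\psi\mapsto\bar\psi$ is linear, and (11) with $T=I$ gives $\|\bar\psi\|^2=\rho(a)+o_p(1)$. So the vectors $\bar\psi_j/\sqrt{\rho(a)}$ form an orthonormal basis of that span, up to $o_p(1)$. Summing (11) with $T=D$ proves (c).

For (b), Lemma 2 gives $b=(\sqrt{\lambda_*}-\mathcal Z)x+o_p(1)$. By (R1), $\|\mathcal Rb\|^2\le2+o_p(1)$ for each fixed $\alpha>\alpha_*$. Then (9) yields $\|\Theta\psi\|^2\le2\delta(\alpha)\Psi'(\alpha)+o_p(1)$. Letting $\alpha\downarrow\alpha_*$ proves the first two claims.

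Now apply (R1) at $\alpha_*$ with $\Lambda=\Sigma^{1/2}(I+tT)^{-1}\Sigma^{1/2}$, for small fixed $t$. Expanding $\Psi_\Lambda(\alpha_*)$ in $t$ gives
$$\lambda_*-o_p(1)\le\|Z\psi\|^2\le\lambda_*\big[1-t\operatorname{Tr}\{T\Omega(\alpha_*)\}+Ct^2+o_p(1)\big]\,(1+t\psi^\top T\psi).$$
Use both signs of $t$ and let $t\to0$. ∎

For a symmetric matrix $R$, let $R_+$ denote its positive part.

**Lemma 4.** *Let $(q,\alpha)$ be a gap. Put $P=P_q^k$, $z=\Psi(\alpha)$ and $\beta=z/\alpha$.*

*(a) We have $\bar w:=\max_{k,s}w_s^{k,d_{\max}}=o_p(1)$, $\|(I-P)L\|=O_p(1)$ and $\max_s\|L^\top(I-P)\iota_s\|=o_p(1)$.*

*(b) Suppose $\tau=0$, and put $B_k=X_k/\sqrt n$ and $R_k=(z-S_k)^{-1}$. Then $B_kR_0B_k^\top$ and $B_k(R_0)_+B_k^\top$ both equal $(\beta-1)I+o_p(1)$, and $B_k(R_k)_+B_k^\top=(1-1/\beta)I+o_p(1)$.*

*Proof.* Suppose that $J$ is thin and $\|\Pi\mathcal RJ\|=o_p(1)$ for every fixed $\zeta>\sqrt{\lambda_*}$. We first show that every bounded continuous function $\varphi$ satisfies
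$$\Pi\varphi(\mathcal Z)J=o_p(1),\qquad \varphi(\mathcal X)J=\varphi(\mathcal Z)J+o_p(1).\tag{12}$$
The first statement holds because the functions $t\mapsto(\zeta-t)^{-1}$, with $\zeta$ large, have dense span among continuous functions on a fixed compact interval. For nonreal $\xi$, the resolvent identity gives
$$\{(\xi-\mathcal X)^{-1}-(\xi-\mathcal Z)^{-1}\}J=\{(\xi-\mathcal X)^{-1}(\xi-\mathcal Z)-I\}\,\Pi(\xi-\mathcal Z)^{-1}J=o_p(1).$$
By density, the second statement follows for $\varphi$ vanishing at infinity. In particular $\chi(\mathcal X)J=J+o_p(1)$ for a compactly supported $\chi$ equal to one near $[-\sqrt{\lambda_*},\sqrt{\lambda_*}]$. Applying the statement to $\varphi\chi$ gives the general case.

(a) The matrix $\Theta(I-P)=(\Theta+Z)(I-P)-Z(I-P)$ has bounded norm, so (3) gives the second claim. Also
$$\Theta(I-P)\iota_s=U(\Theta+Z)(I-P)\iota_s-UZ\iota_s+UZP\iota_s.\tag{13}$$
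The second term is $o_p(1)$ by Lemma 1(b), and the third is $O_p(\bar w^{1/2})$. It remains to bound $\bar w$ and the first term. By (7) and $\alpha_*>\bar\sigma$,
$$\max_s\,\iota_s^\top(\lambda_*+\eta-Z^\top Z)^{-1}\iota_s\le C+o_p(1),\tag{14}$$
with $C$ independent of $\eta\in(0,1)$.

Suppose first that Assumption 4 holds for all $l$. Expanding $G$ in powers of $\Sigma$ and using (7) shows that (12) applies to $J=(0,\iota_s)$, uniformly in $s$. The first term of (13) is a block of $\Pi\varphi(\mathcal X)J$, where $\varphi$ is odd, equals $t$ at the singular values below $\zeta$, and vanishes at those above. So it is $o_p(1)$.

Next take a continuous $0\le\varphi\le1$ that equals one for $t^2\ge\lambda_*-\eta$ and zero for $t^2\le\lambda_*-2\eta$. Lemma 2, (12) and (14) give, whp,
$$w_s^{k,d_{\max}}\le J^\top\varphi(\mathcal X)J=J^\top\varphi(\mathcal Z)J+o_p(1)\le3C\eta+o_p(1).$$

Suppose instead that $\lambda_{d_0}(L^\top L)\to\infty$, so that $q=d_0$. By Wedin's theorem, the leading left and right singular projections of rank $q$ are $U+o_p(1)$ and $V+o_p(1)$. Hence the first term of (13) and $\max_sP_{ss}$ are $o_p(1)$. For $\psi$ as in Lemma 3(b), Cauchy–Schwarz and (14) give
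$$(\iota_s^\top\psi)^2\le\{C+o_p(1)\}\,\psi^\top(\lambda_*+\eta-Z^\top Z)\psi=C\eta+o_p(1).$$
The maximum over $\psi$ is $(P_{d_{\max}}-P)_{ss}$. As $\eta$ is arbitrary, (a) follows in both cases.

(b) Work with the full sample, and let $J$ select the row coordinates in $M_k$. Then $\|\Pi J\|^2=\|F_k(F^\top F)^{-1}F_k^\top\|=o_p(1)$, so (12) applies by (7).

The first two matrices have the form $J^\top\varphi(\mathcal X)J$. Here $\varphi$ is $t^2/(z-t^2)$ or its positive part, modified inside the spectral gap to be continuous. In both cases
$$J^\top\varphi(\mathcal Z)J=\zeta J^\top\mathcal RJ-I=(\beta-1)I+o_p(1).$$

Woodbury's identity now gives $B_kR_kB_k^\top=(1-1/\beta)I+o_p(1)$. For $v$ in the range of $P$,
$$\|B_kv\|\le n^{-1/2}\big(\|F_k\|\,\|L^\top v\|+\|E_kP\|\,\|v\|\big)=o_p(1)\,\{v^\top(S_k-z)v\}^{1/2}.$$
Here we used Assumption 2, Lemma 1(b), (3) and the spectral gap. So the negative part of $R_k$ contributes $o_p(1)$. ∎

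The next lemma is deterministic.

**Lemma 5.** *Let $S$ and $S'=S-B^\top B$ be symmetric, with ordered eigenpairs $(\lambda_j,\phi_j)$ and $(\mu_j,\psi_j)$. Suppose $z$ is an eigenvalue of neither, and each has exactly $q$ eigenvalues above $z$. Put $R=(z-S)^{-1}$ and $R'=(z-S')^{-1}$, and let $b>1$.*

*(a) If $BRB^\top\succeq(b-1)I$, then for every $d>q$,*
$$b^2\sum_{q<j\le d}\frac{\|B\psi_j\|^2}{(z-\mu_j)^2}\le\sum_{q<j\le d}\frac{\|B\phi_j\|^2}{(z-\lambda_j)^2}.$$

*(b) If $BR_+B^\top\preceq(b-1)I$ and $BR'_+B^\top\preceq(1-1/b)I$, then for every $d<q$,*
$$b^2\sum_{d<j\le q}\|B\psi_j\|^2\ge\sum_{d<j\le q}\|B\phi_j\|^2 .$$

*Proof.* (a) Let $Q$ and $Q'$ project onto the $\phi_j$ and the $\psi_j$ with $q<j\le d$. These span leading eigenspaces of $R$ and $R'$. Ky Fan's maximum principle gives $\operatorname{Tr}(Q'R)\le\operatorname{Tr}(QR)$ and $\operatorname{Tr}(QR')\le\operatorname{Tr}(Q'R')$. Hence
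$$\operatorname{Tr}\{Q'(R-R')\}\le\operatorname{Tr}\{Q(R-R')\}.$$
With $\Gamma=I+BRB^\top\succeq bI$, Woodbury's identity gives
$$R-R'=R'B^\top\Gamma BR'=RB^\top\Gamma^{-1}BR .$$
Insert the first expression on the left and the second on the right.

(b) Let $P$ and $P'$ be the leading rank-$q$ projections of $S$ and $S'$. The first hypothesis says that $\|Bv\|^2\le(b-1)v^\top(z-S)v$ when $Pv=0$. Combined with $\|x+y\|^2+\|y\|^2/(b-1)\ge\|x\|^2/b$, this yields
$$S'-z\preceq P(S-z-B^\top B/b)P .$$
In the same way, the second hypothesis and $\|x+y\|^2-\|y\|^2/(1-1/b)\le b\|x\|^2$ yield
$$S-z\preceq P'(S'-z+bB^\top B)P'.$$

In each display the left side has $q$ positive eigenvalues. They are therefore dominated, in order, by the $q$ eigenvalues of the right side on the range of its projection. Bound the sum of the smallest $q-d$ of the latter by Ky Fan's minimum principle, using the test vectors $\phi_j$ and $\psi_j$ respectively. This gives
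$$b^{-1}\sum_{d<j\le q}\|B\phi_j\|^2\le\sum_{d<j\le q}(\lambda_j-\mu_j)\le b\sum_{d<j\le q}\|B\psi_j\|^2.\qquad∎$$

**Lemma 6.** *(a) At a gap $(q,\alpha)$, uniformly in $d<q$,*
$$\sum_{d<j\le q}\hat\delta_j\ge(q-d)\{\delta(\alpha)-o_p(1)\}.$$

*(b) If also $\alpha_{q+1}\to\alpha_*$, then uniformly in $q<d\le d_{\max}$,*
$$\sum_{q<j\le d}\hat\delta_j\le(d-q)\{\delta(\alpha_*)+o_p(1)\}.$$

*(c) On a block with value $a$, $\sum_{q<j\le d}\hat\delta_j=(d-q)\delta(a)+o_p(1)$.*

*Proof.* Suppose $\tau>0$. Given $F$ and $E_{-k}$, the variable $\|X_k\psi_j^k\|^2/n_k$ has mean $\mu=(1+o_p(1))\psi_j^{k\top}\Sigma_x\psi_j^k$ and variance at most $C(1+\mu)/n$. There are $o(n)$ pairs $(j,k)$. By Chebyshev's inequality, these variables equal $\mu+o_p(1)(1+\mu)$ uniformly. All three claims now follow from Lemma 3 and (1).

Suppose $\tau=0$. By Lemma 4(b), both parts of Lemma 5 apply to $S_0$ and $S_k=S_0-B_k^\top B_k$, with constants $b=\beta+o_p(1)$ that do not depend on $k$. We sum over the folds, using
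$$\sum_{k=1}^K\|B_k\psi_j^0\|^2=\lambda_j^0 .$$
Since $\lambda_j^0>z$ for $j\le q$ and $z/\beta^2=\delta(\alpha)$, Lemma 5(b) proves (a).

In (b), put $a=\alpha_*$. In both (b) and (c), Lemma 2 gives $\lambda_j^k=\Psi(a)+o_p(1)$ uniformly over the range of summation. Also $(q,\alpha')$ is a gap for all $\alpha'$ slightly above $a$. Lemma 5(a) gives
$$\frac1{d-q}\sum_{q<j\le d}\hat\delta_j\le\Psi(a)\Big\{\frac{\alpha'}{\Psi(\alpha')}\Big\}^2+o_p(1).$$
Letting $\alpha'\downarrow a$ proves (b) and the upper bound in (c). If $a>\alpha_*$, the lower bound follows from (a) at the gaps $(d,\alpha')$ with $\alpha'\uparrow a$.

It remains to treat $a=\alpha_*$ in (c). Put $\xi=n^{-1}\sum_k\sum_{q<j\le d}\|E_k\psi_j^k\|^2$ and $\ell=(d-q)\delta(\alpha_*)$. Independence of $E_k$ and $\psi_j^k$ gives $\mathbb E\xi^2\le C$. With Lemma 3(b) and bounded convergence, it also gives $\mathbb E\xi\to\ell$.

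Since $d_0$ is fixed, $\sum_k\|F_k\|^2=O_p(n)$, so Lemma 3(b) gives $\sum_{q<j\le d}\hat\delta_j=\xi+o_p(1)$. The upper bound and uniform integrability imply $\mathbb E(\xi-\ell)_+\to0$. Together with $\mathbb E\xi\to\ell$, this gives $\mathbb E|\xi-\ell|\to0$. ∎

**Lemma 7.** *Let $(q,\alpha)$ be a gap. Put $I_d=\{j:\min(d,q)<j\le\max(d,q)\}$ and $\varsigma=\operatorname{sign}(d-q)$. Uniformly in $0\le d\le d_{\max}$,*
$$p\{DCV(d)-DCV(q)\}=\varsigma\sum_{j\in I_d}(2\hat\omega_j-\hat\delta_j)+o_p(1)\sum_{j\in I_d}(1+\hat\delta_j).$$

*Proof.* Fix a fold and a held-out row $x$. Put
$$P=P_q,\quad Q=\sum_{j\in I_d}\psi_j\psi_j^\top,\quad r=(I-P)x,\quad W=\mathrm{diag}\{(1-P_{ss})^{-2}-1\},\quad \Upsilon=\sum_sQ_{ss}r_s^2 .$$
The residual at rank $d$ is $r-\varsigma Qx$, and its squared norm is $\|r\|^2-\varsigma\|Qx\|^2$. The weights $(1-w_s)^{-2}$ at ranks $d$ and $q$ differ by $2\varsigma Q_{ss}\{1+O(\bar w)\}$. Since $Q_{ss}\le\bar w$ and $\|W\|=O(\bar w)$, the two sums of squared prediction errors differ by
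$$\varsigma(2\Upsilon-\|Qx\|^2)+O(\bar w^{1/2})(\Upsilon+\|Qx\|^2)+O(\|Qx\|\,\|QWr\|).$$

The average of $\|Qx\|^2$ over all $n$ rows is $\sum_{j\in I_d}\hat\delta_j$. By Lemma 4(a) and Cauchy–Schwarz, it suffices to show that, uniformly in $d$,
$$\operatorname{ave}\Upsilon=\sum_{j\in I_d}\hat\omega_j+o_p(|I_d|),\qquad \operatorname{ave}\|QWr\|^2=o_p(|I_d|).\tag{15}$$

We need a maximal inequality. Let $\xi$ have independent standardized entries with bounded fourth moments. Let $A_j\succeq0$ satisfy $\operatorname{Tr}A_j\le C$ and $\|\sum_jA_j\|\le\epsilon$. The partial sums $\Xi_l=\sum_{j\le l}\xi^\top A_j\xi$ increase in $l$ and have variance at most $C\epsilon l$.

Fix $N\ge2$, and consider the grid consisting of all integers up to $N^2$ and all larger squares. On this grid $\sum1/l\le C\log N$. Summing variances on the grid and using monotonicity between its points gives
$$\mathbb E\max_l\frac{|\Xi_l-\mathbb E\Xi_l|}{l}\le C(\epsilon\log N)^{1/2}+\frac CN.\tag{16}$$
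The left side therefore tends to zero with $\epsilon$.

Split $r=(I-P)\Sigma^{1/2}y+(I-P)Lf$. For each part, the two quantities in (15) are partial sums as above, with $j$ moving away from $q$. The matrices are
$$A_j=M^\top\mathrm{diag}(\psi_j\psi_j^\top)M\qquad\text{or}\qquad A_j=M^\top W\psi_j\psi_j^\top WM,$$
where $M=(I-P)\Sigma^{1/2}$ or $M=(I-P)L$.

By Lemma 4(a), $\|\sum_jA_j\|=o_p(1)$ in all four cases. For the first form with $M=(I-P)\Sigma^{1/2}$, the trace is $\psi_j^\top D\psi_j+O(\bar w^{1/2})$. In the other three cases it is $o_p(1)$, uniformly in $j$. These bounds depend on $X_{-k}$ alone, and they hold whp for all $k$ with deterministic vanishing error terms.

Apply (16) to $y_i$ conditionally on $X_{-k}$, on the event that the bounds hold for fold $k$. The maximum of an average is at most the average of the maxima, so Markov's inequality proves (15) for the error part of $r$.

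Under Assumption 2(b), the same argument applied to $f_i$ shows that the factor part contributes $o_p(|I_d|)$. Under Assumption 2(a), this follows from $\sum_{i\in M_k}f_i^\top A_jf_i\le\|F_k\|^2\operatorname{Tr}A_j$. Cauchy–Schwarz bounds the cross terms, and (15) follows. ∎
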